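# Race swapping: a sound and minimax rate-optimal permutation of sub-samples for product densities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Swapping-Based Partitioned Sampling (SBPS), due to Dubuisson, Gonzales and Nguyen, permutes conditionally independent parts among the copies of a particle. We ask how much such permutations can achieve without introducing bias. With the usual product weights, they cannot improve the weights on average, and the sorting rule of SBPS is inconsistent. With other weights, they attain the best worst-case rate of any estimator.

Consider $n$ copies of a particle, with $d$ independently propagated parts and positive likelihoods. Let $V$ be the posterior mean of the *largest* of the $d$ normalized importance weights. We introduce *race swapping*, which duplicates no sub-sample, runs in time $O(dn\log n)$ and is properly weighted for every $n$. It estimates the posterior mean of any $[0,1]$-valued function with root mean squared error $\varepsilon\le1/4$ from $n=O(V(\varepsilon^{-2}+\log d))$ copies. Over the models with $V\le v$, where $v\ge2$, no estimator based on the sub-samples improves on this order. By contrast, averaging over all $n^d$ recombinations with product weights can require $n$ of order at least $\sqrt d$, even when $V\le3/2$. These rates concern one step, given the parent particle. For the complete filter, we prove consistency under bounded likelihoods.

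*Keywords:* Particle filter, Sub-sample swapping, Proper weighting, Product-limit estimator, Minimax rates

## 1. Introduction

When a particle filter propagates many parts of an object at once, a particle is useful only if all its parts are well placed. This becomes exponentially unlikely as the number $d$ of parts grows. Dubuisson, Gonzales and Nguyen [1] observed that particles with a common parent can exchange their conditionally independent parts. Their algorithm, SBPS, sorts the sub-samples of each part by likelihood and assembles those of equal rank.

Swapping is a very restricted operation. It draws no new state, copies no sub-sample, and keeps only $n$ of the $n^d$ possible combinations. This paper asks how accurate it can be when it is required to leave the estimated distribution unchanged.

The answer depends on the weights. If a particle is weighted by the product of its likelihoods, an unbiased swapping cannot improve the weights at all on average. We therefore perturb the sort, and weight each particle according to the number of ranks at which it could have appeared. For bounded test functions, the error is then governed by the *maximum* of the $d$ importance weights instead of their product. Lower bounds show that, given the parent, no other use of the same sub-samples has a better worst-case rate.

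Section 2 fixes the framework and Section 3 reviews earlier work. Section 4 examines the two existing ways of exploiting permutations. Section 5 presents race swapping, and Section 6 establishes its optimality. Section 7 concludes. The proofs are gathered in Section 8.

## 2. Theoretical framework: swapping within a family

A step of SBPS begins after a resampling. We call *family* the $n$ copies of one particle produced by that resampling. Each copy is extended by $d$ parts that are conditionally independent given this particle. The copies share their whole history, so permutations within a family are admissible in the sense of [1].

Part $k$ takes values in a standard Borel space. It has a proposal $q_k$ and a likelihood $g_k>0$, with $Z_k=q_k(g_k)<\infty$. Here $\mu(f)$ stands for $\int f\,d\mu$. We call $(q_k,g_k)_{k\le d}$ a *model*, and set

$$w_k=g_k/Z_k,\qquad p_k=w_kq_k,\qquad \rho_k=q_k(w_k^2)=p_k(w_k),$$

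$$q=\bigotimes_kq_k,\qquad \pi=\bigotimes_kp_k,\qquad g(x)=\prod_kg_k(x_k),\qquad Z=\prod_kZ_k.$$

Propagation yields independent *sub-samples* $X_k^i\sim q_k$, for $i\le n$ and $k\le d$. The goal is to approximate the posterior $\pi$. A *test function* is a measurable function of all $d$ parts with values in $[0,1]$.

**Definition 1 (swapping rule).** *A swapping rule chooses permutations $\sigma_1,\dots,\sigma_d$ and forms the $n$ particles $\xi^r=(X_1^{\sigma_1(r)},\dots,X_d^{\sigma_d(r)})$. It also chooses weights $W^r\ge0$ summing to one, and a total mass $\hat Z$. These choices may depend on the sub-samples and on additional randomness. We write $\hat\pi=\sum_rW^r\delta_{\xi^r}$. The rule uses* product weights *if $\hat ZW^r=g(\xi^r)/n$.*

**Definition 2 (sound rule).** *A rule is sound if $E[\hat Z\hat\pi(f)]=Z\pi(f)$ for every test function $f$.*

This is the usual notion of proper weighting [4]. It is needed at finite $n$, because families typically remain small when the total number of particles grows.

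Our results are expressed through

$$V=E\Big[\max_{k\le d}w_k(Y_k)\Big],\qquad Y\sim\pi .$$

We have $1\le\max_k\rho_k\le V\le\sum_k\rho_k$. If all the $w_k$ are at most $M$, then $V\le M$ for every $d$. The quantity $V$ can also be moderate for unbounded weights. For instance, let $q_k=N(0,1)$, $p_k=N(1,1)$ and $d\ge2$. The inequality $V^s\le\sum_kp_k(w_k^s)$, with $s=\sqrt{2\log d}$, gives $V\le e^{1/2+\sqrt{2\log d}}=d^{o(1)}$, whereas $\prod_k\rho_k=e^d$.

## 3. Dealing with many independent parts

Existing methods fall into three classes, according to what they do with the sub-samples.

The first class leaves the particles intact. This is ordinary importance sampling. Its mean squared error is bounded by a multiple of $n^{-1}\prod_k\rho_k$ [6]. For identical parts with non-constant likelihood, the sample size it needs is exponential in $d$ [7].

The second class uses all the recombinations, through the measure

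$$\hat\pi_\times=\bigotimes_k\frac{\sum_ig_k(X_k^i)\,\delta_{X_k^i}}{\sum_ig_k(X_k^i)} .$$

Within one family, combinatorial resampling [2] draws from $\hat\pi_\times$. Related constructions appear in nested and divide-and-conquer sequential Monte Carlo [4, 5]. Kuntz, Crucinio and Johansen [3] study such *product-form estimators* in general and prove that they reduce variance.

The third class runs an approximate sampler on each part. Suppose that all the $w_k$ are at most $M$. Rejection sampling with a known envelope then gives a sample size of order $M(\varepsilon^{-2}+\log d)$ by a routine argument. So does one independence sampler per part, whose spectral gap is at least $1/M$ [8]. We claim no novelty for this rate. However, $M$ may be infinite when $V$ is small.

The closest work in this class is the *uniform race* of Shin, Pang and Jun [9]. It divides each weight by a uniform variable and returns the single candidate with the highest score. They prove that, given its score, the winner follows a truncated version of the target. They also bound its total variation error by $(1-1/M)^n$ and by $2\rho_k/(en)$. Applied part by part on disjoint batches, these bounds give sample sizes of order $M\varepsilon^{-2}\log(d/\varepsilon)$ and $\varepsilon^{-3}\sum_k\rho_k$. The scores themselves go back to sequential Poisson sampling [10] and priority sampling [11].

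We use the same scores, but keep every rank of the race. The resulting particles are truncated samples of $\pi$, to which we apply the product-limit estimator of Lynden-Bell [12, 13]. Its unbiasedness here has the same mechanism as in multilevel splitting and corrected nested sampling [14, 15]. We also use the size-biasing identity that underlies particle MCMC [16]. To our knowledge, the resulting swapping rule, its finite-sample bound in terms of $V$, and the identification of $V$ as the minimax cost are new.

## 4. Sorted swapping and combinatorial resampling

### 4.1. Swapping with product weights

Proposition 2 of [1] asserts that admissible swappings preserve the estimated distribution. Proposition 3 of [1] states that sorting maximizes $\sum_r\varphi(g(\xi^r))$ for increasing convex $\varphi$. These two aims are incompatible.

**Proposition 1.** *If a rule with product weights is sound, then, for every measurable $\varphi\ge0$,*
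$$E\sum_r\varphi(g(\xi^r))=n\,q(\varphi\circ g).$$
*This is the value obtained without swapping.*

Permutations chosen independently of the sub-samples are sound. The sorting permutations depend on the sub-samples, and their bias persists however many particles are used.

**Proposition 2.** *Consider one time slice, with a central part and two arms that are a priori independent and uniform on $(0,1)$. The central part has a constant likelihood, and each arm has likelihood $g_k(x)=x$. Run SBPS with $N$ particles, multinomial resampling and sorted swapping. As $N\to\infty$, its estimate of the posterior mean of an arm converges in probability to*
$$\frac{3e-2}{4e-2}=0.6936\ldots,$$
*whereas the true value is $2/3$.*

Thus Proposition 2 of [1] does not hold for the sorting rule. This does not contradict the tracking accuracy reported there, since a bias toward the modes may benefit a point estimate.

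### 4.2. Using all the recombinations

The measure $\hat\pi_\times$ is consistent. However, each of its factors has a small normalization bias, and these biases accumulate.

**Proposition 3.** *Let $q_k$ be uniform on $\{0,1\}$, with $g_k(0)=1$ and $g_k(1)=3$, so that $V\le3/2$. If $n\le\sqrt d/36$, there is a test function $f$ such that $E(\hat\pi_\times(f)-\pi(f))^2>1/2$. The same holds after any unbiased resampling from $\hat\pi_\times$.*

On this model, the rule of the next section reaches any fixed accuracy with $n=O(\log d)$.

## 5. Improving swapping by exploiting a race

### 5.1. The rule

Write $n=h+m$, with $h\ge1$ and $m\ge0$. The default choice is $h=\lceil n/2\rceil$. From now on, particles are numbered from $0$.

**Definition 3 (race swapping).**

1. *Anchor. Independently for each part $k$, select $\xi_k^0$ among $X_k^1,\dots,X_k^h$, with probabilities proportional to $g_k$. Set*
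$$\hat Z=\prod_k\frac1h\sum_{i\le h}g_k(X_k^i).$$

2. *Race. Give each $X_k^i$ with $i>h$ the time $T_k^i=U_k^i/g_k(X_k^i)$, where the $U_k^i$ are independent and uniform on $(0,1)$. Sort the times of part $k$ as $T_k^{(1)}<\dots<T_k^{(m)}$. For $1\le r\le m$, particle $\xi^r$ consists of the sub-samples of rank $r$.*

3. *Depth. Let $E_0$ be the whole space and, for $1\le r\le m$, let*
$$E_r=\{x:\ g_k(x_k)\,T_k^{(r)}\le1\ \text{ for all }k\}.$$
*These sets decrease with $r$. The depth of $x$ is $L(x)=\max\{r:x\in E_r\}$.*

4. *Weights. For $0\le l\le m$, let $R_l=\#\{r\in\{0,\dots,l\}:L(\xi^r)\ge l\}$. Set*
$$\alpha_0=1,\qquad\alpha_l=\alpha_{l-1}\Big(1-\frac1{R_l}\Big),\qquad W^r=\alpha_{L(\xi^r)}\quad(0\le r\le m).$$

*The sub-samples not selected in step 1 form $h-1$ further particles, of weight zero.*

For example, let $m=3$ and suppose that the depths of $\xi^0,\dots,\xi^3$ are $3,1,3,3$. Then $(R_l)=(1,2,2,3)$ and $(\alpha_l)=(1,\frac12,\frac14,\frac16)$, so the weights are $\frac16,\frac12,\frac16,\frac16$. Particle $\xi^1$ contains a sub-sample whose likelihood is too high for it to appear at a later rank. Its weight compensates for this.

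**Proposition 4.** *(i) The weights are well defined and sum to one, and $\alpha_l\le1/(l+1)$.*

*(ii) Given the times, $\xi^1,\dots,\xi^m$ are independent, and $\xi^r$ has law $\pi(\cdot\mid E_r)$.*

The $d$ parts therefore produce a single nested sequence of truncations. Correcting for it is a one-dimensional problem, whatever the value of $d$.

### 5.2. Soundness and accuracy

The following proposition is our main result.

**Proposition 5.** *Race swapping is sound for every model and all $n\ge h\ge1$. If $V<\infty$, let*
$$B=\frac{9V}{m+1}+d\,e^{-m/(24V)}.$$
*Then, for every test function $f$,*
$$E\big(\hat\pi(f)-\pi(f)\big)^2\le4B,\tag{1}$$
$$E\Big[\frac{\hat Z}{Z}\big(\hat\pi(f)-\pi(f)\big)^2\Big]\le B,\tag{2}$$
$$E\sum_r(W^r)^2\le2B.\tag{3}$$

Inequality (1) concerns a family taken alone, and (2) concerns a family counted with the mass it receives in the filter. By (3), the effective sample size $1/\sum_r(W^r)^2$ is typically at least of order $m/V$, once $m$ exceeds a large multiple of $V\log(2d)$.

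### 5.3. Race swapping in practice

The rule needs neither the $Z_k$, nor $V$, nor a bound on the likelihoods. It sorts $d$ lists and finds each depth by $d$ binary searches. The $R_l$ and $\alpha_l$ then follow in one pass. Its cost is $O(dn\log n)$, as for sorted swapping.

To use it in SBPS, apply it to each family $a$, with any $h$ determined by the family's size $n_a$. Give particle $r$ of that family a weight proportional to $n_a\hat Z_aW_a^r$, and then resample.

**Proposition 6.** *Suppose that the likelihoods are positive and bounded, that the $N$ initial particles are independent draws from the initial law, and that resampling is multinomial. After any fixed number of steps, the modified filter has mean squared error at most $C/N$ for every test function. The constant $C$ depends on the model and the number of steps, but not on $N$.*

We do not claim that $C$ is small in high dimension. Families compete through $\hat Z$, and independence gives
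$$\operatorname{Var}(\hat Z/Z)=\prod_k\Big(1+\frac{\rho_k-1}{h}\Big)-1.$$
Keeping this variance bounded requires $h$ of order $\sum_k(\rho_k-1)$.

For small families, one may prefer to let the $h-1$ unselected sub-samples of each part enter the race as well. The same proofs give soundness, Proposition 6 and inequality (2) with $m=n-1$ for this variant. We do not claim (1) or (3) for it.

## 6. Optimality results

We now compare race swapping with arbitrary estimators. An *estimator* of $\pi(f)$ is any randomized function of the $nd$ sub-samples. It may know $f$ and the $g_k$ entirely, duplicate sub-samples and use unlimited computation. It has access to the proposals only through the sub-samples.

### 6.1. The optimal sample size

**Proposition 7.** *Let $d\ge1$, $v\ge2$ and $0<\varepsilon\le1/4$, and put $n_*=v(\varepsilon^{-2}+\log d)$.*

*(i) If $n\ge145\,n_*$, race swapping with $h=\lceil n/2\rceil$ has mean squared error at most $\varepsilon^2$ for every test function and every model with $d$ parts and $V\le v$.*

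*(ii) If $n<n_*/29$, no estimator has this property.*

### 6.2. A sharp threshold

For bounded weights, race swapping also attains the exact constant in front of $\log d$.

**Proposition 8.** *Fix $M>1$ and $\delta\in(0,1)$, and let*
$$n_0=\frac{\log d}{\log\big(M/(M-1)\big)}.$$
*Consider the worst-case mean squared error over test functions and over models with $d$ parts and all $w_k\le M$. Let $d\to\infty$.*

*(i) If $n\ge(1+\delta)n_0$, this error tends to $0$ for race swapping with $h=1$.*

*(ii) If $n\le(1-\delta)n_0$, its infimum over all estimators tends to $1/4$, which is the error of the constant answer $1/2$.*

### 6.3. A lower bound near every continuous model

The preceding lower bounds use specially chosen models. The next one shows that $V$ measures the difficulty of every model with atomless proposals and $V<\infty$.

**Proposition 9.** *Fix a model with atomless proposals and $V<\infty$. There are a test function $f$ and a constant $C$ with the following property. For all large $n$, there exist two sets of proposals $(q_k^+)$ and $(q_k^-)$, with*
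$$q_k^\pm(g_k)=Z_k,\qquad\Big|\frac{dq_k^\pm}{dq_k}-1\Big|\le\frac C{\sqrt n},$$
*such that every estimator of the posterior mean of $f$ has mean squared error at least $V/(120n)$ under one of them.*

The values of $V$ for these two models tend to that of the original model. Hence (1), with the default $h$, matches this bound up to a universal factor as $n\to\infty$.

## 7. Conclusion

Sorting sub-samples and assembling those of equal rank, as proposed in [1], biases the filter when product weights are kept. With a randomized sort, an anchor and product-limit weights, the same operation becomes sound at every family size. For bounded test functions and a given parent, it attains the optimal worst-case sample size up to constants. This size is of order $V(\varepsilon^{-2}+\log d)$, and allowing duplication or all $n^d$ recombinations cannot lower its order.

Our results are theoretical, and we have run no tracking experiments. We leave open how best to divide a fixed budget between the number of families and their size, and how the error of the complete filter depends on time.

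## 8. Appendix: proofs

**Proof of Proposition 1.** Let $\nu=E[n^{-1}\sum_r\delta_{\xi^r}]$. Soundness means that the measures $g\nu$ and $gq$ are equal. Since $g>0$, we get $\nu=q$. It remains to integrate $\varphi\circ g$. □

**Proof of Proposition 2.** The $N$ central values are almost surely distinct and have equal weights. After resampling, the groups within which SBPS sorts are therefore the families. Their sizes $(n_a)_{a\le N}$ are multinomial with equal probabilities.

In a family of size $n$, sorting pairs the order statistics $X_{(r)}$ and $X'_{(r)}$ of two independent uniform samples. We have $EX_{(r)}=r/(n+1)$ and $EX_{(r)}^2=r(r+1)/((n+1)(n+2))$. Hence
$$E\sum_rX_{(r)}X'_{(r)}=\frac16\Big(2n-1+\frac1{n+1}\Big),\qquad E\sum_rX_{(r)}^2X'_{(r)}=\frac1{12}\Big(3n-2+\frac2{n+1}\Big).$$
Both formulas also hold for $n=0$. They give the mean contributions of the family to the denominator and to the numerator of the estimate.

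We have $N^{-1}\sum_an_a=1$. The average $N^{-1}\sum_a(n_a+1)^{-1}$ has mean tending to $1-1/e$, because $n_a$ converges in law to a Poisson variable of mean one. Changing one resampling draw changes this average by at most $1/N$. By the Efron–Stein inequality, its variance tends to zero.

Given the sizes, the families are independent, and each contributes at most $n_a$ to either sum. After division by $N$, the conditional variances are at most $N^{-2}\sum_an_a^2$, whose mean is less than $2/N$. The denominator and numerator, divided by $N$, thus converge in probability to $(2-1/e)/6$ and $(3-2/e)/12$. Their ratio is the stated limit. □

**Proof of Proposition 3.** Here $\pi$ is a product of Bernoulli laws with parameter $3/4$. The measure $E\hat\pi_\times$ is a product of Bernoulli laws with parameter $\beta=E\varphi(S/n)$, where $S\sim\mathrm{Bin}(n,1/2)$ and $\varphi(u)=3u/(1+2u)$. Since $\varphi''\le-4/9$ on $[0,1]$, Taylor's formula gives
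$$\beta\le\frac34-\frac29\cdot\frac1{4n}=\frac34-\frac1{18n}.$$

Let $f$ be the indicator of $\{d^{-1}\sum_kx_k\ge3/4-1/(36n)\}$. By Hoeffding's inequality, both $1-\pi(f)$ and $E\hat\pi_\times(f)$ are at most $\exp(-2d/(36n)^2)\le e^{-2}$. The squared bias is therefore at least $(1-2e^{-2})^2>1/2$. Unbiased resampling leaves the bias unchanged. □

**Proof of Proposition 4.** (i) This part holds for any value of the anchor. Since $U_k^i\le1$, we have $\xi^r\in E_r$. Hence $1\le R_l\le l+1$ and
$$0\le\alpha_l\le\prod_{j=1}^l\frac j{j+1}=\frac1{l+1}.$$

Let $\Lambda_l=\{r\le l:\xi^r\in E_l\}$, so that $R_l=|\Lambda_l|$. Put $E_{m+1}=\emptyset$ and $\alpha_{m+1}R_{m+1}=0$. For $l<m$, exactly $R_{l+1}-1$ indices $r\in\Lambda_l$ satisfy $\xi^r\in E_{l+1}$. Therefore, for all $l\le m$,
$$\alpha_{l+1}R_{l+1}=\alpha_l\,\#\{r\in\Lambda_l:\xi^r\in E_{l+1}\}.\tag{4}$$
The other indices of $\Lambda_l$ are exactly those of the particles of depth $l$. Their total weight is thus $\alpha_lR_l-\alpha_{l+1}R_{l+1}$. Summing over $l$ gives $\alpha_0R_0=1$.

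(ii) The pairs $(X_k^i,T_k^i)$, $i>h$, are independent. Each has law
$$q_k(dx)\,g_k(x)\,\mathbf 1\{0<t\le1/g_k(x)\}\,dt=Z_k\,p_k(dx)\,\mathbf 1\{t>0,\ g_k(x)t\le1\}\,dt.$$
In particular, there are almost surely no ties. Given all the times, the sub-samples remain independent, and the one with time $t$ in part $k$ has law $p_k(\cdot\mid g_kt\le1)$. The ranks are functions of the times. Taking the product over $k$ at rank $r$ gives $\pi(\cdot\mid E_r)$, where $\pi(E_r)>0$ almost surely. □

The proof of Proposition 5 rests on four lemmas. Let $\psi=1/(1+L)$. Write $\hat\pi_y$ for the measure produced by steps 2–4 when the anchor is replaced by $y$. Throughout, $Y\sim\pi$ is independent of the race.

**Lemma 1 (exact anchor).** *Given the times, $\hat\pi_Y(f)$ has mean $\pi(f)$ and variance at most $\pi(\psi)$. The test function $f$ may depend on the times.*

*Proof.* Condition on the times and set $\xi^0=Y$. Then $\xi^0,\dots,\xi^m$ are independent, with $\xi^r\sim\pi(\cdot\mid E_r)$.

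Let $\mathcal G_l$ be the $\sigma$-field that records, for each $r$, whether $\xi^r\in E_l$ and, if not, the value of $\xi^r$. These $\sigma$-fields increase with $l$, and $\Lambda_j$ and $\alpha_j$ are $\mathcal G_l$-measurable for $j\le l$. Since $\mathcal G_l$ observes each particle separately, the particles remain independent given $\mathcal G_l$. Those indexed by $\Lambda_l$ then have the common law $\pi(\cdot\mid E_l)$, because $E_l\subseteq E_r$ for $r\le l$.

Let $\mu_l=\pi(f\mid E_l)$ for $l\le m$, and $\mu_{m+1}=0$. Define
$$A_l=\sum_{r:\,L(\xi^r)<l}W^rf(\xi^r)+\alpha_lR_l\,\mu_l .$$
Then $A_0=\pi(f)$ and $A_{m+1}=\hat\pi_Y(f)$. Let $f_l$ equal $f$ on $E_l\setminus E_{l+1}$ and $\mu_{l+1}$ on $E_{l+1}$, so that $\pi(f_l\mid E_l)=\mu_l$. By (4),
$$A_{l+1}-A_l=\alpha_l\sum_{r\in\Lambda_l}\big(f_l(\xi^r)-\mu_l\big).$$
Hence $(A_l)$ is a martingale, which gives the mean.

The function $f_l-\mu_{l+1}$ vanishes on $E_{l+1}$ and is at most one in absolute value. The variance of $f_l$ under $\pi(\cdot\mid E_l)$ is therefore at most $\pi(L=l)/\pi(E_l)$. Consequently,
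$$E\big[(A_{l+1}-A_l)^2\mid\mathcal G_l\big]\le\alpha_l^2R_l\,\frac{\pi(L=l)}{\pi(E_l)}\le\frac{\alpha_lR_l}{\pi(E_l)}\cdot\frac{\pi(L=l)}{l+1}.$$
By (4) again, $E[\alpha_{l+1}R_{l+1}\mid\mathcal G_l]=\alpha_lR_l\,\pi(E_{l+1}\mid E_l)$. Induction gives $E[\alpha_lR_l]=\pi(E_l)$. Summing the variances of the increments, we obtain the bound $\sum_l\pi(L=l)/(l+1)=\pi(\psi)$. □

**Lemma 2 (changing the anchor).** *If $L(x)\ge L(y)$, then $|\hat\pi_x(f)-\hat\pi_y(f)|\le\psi(y)$ for every test function $f$.*

*Proof.* Replacing the anchor $y$ by $x$ decreases no $R_l$, and hence no $\alpha_l$. Each of $\xi^1,\dots,\xi^m$ thus has at least as much weight in $\hat\pi_x$ as in $\hat\pi_y$. So $\hat\pi_y(f)-\hat\pi_x(f)$ is at most the weight of the anchor in $\hat\pi_y$, which is at most $\psi(y)$. Both measures have mass one, so the same bound applied to $1-f$ gives the other sign. □

**Lemma 3 (law of the anchor).** *(i) Under the probability with density $\hat Z/Z$, the anchor has law $\pi$. The other $n-1$ sub-samples of each part are independent of it and of each other, with laws $q_k$.*

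*(ii) Under the original probability, $\xi^0$ can be coupled with $Y\sim\pi$, independently of the race, so that $g_k(\xi_k^0)\le g_k(Y_k)$ for all $k$. In particular, $L(\xi^0)\ge L(Y)$.*

*Proof.* The parts are independent and $\hat Z$ is a product. It suffices to treat one part, and we drop the index $k$.

(i) Let $I$ be the selected index, and let $X^{-i}$ list the sub-samples other than $X^i$. For bounded measurable $F$,
$$E\Big[\frac1h\sum_{j\le h}g(X^j)\,F(X^I,X^{-I})\Big]=\frac1h\sum_{i\le h}E\big[g(X^i)F(X^i,X^{-i})\big]=Z\,(p\otimes q^{\otimes(n-1)})(F).$$

(ii) The law of $X^I$ has density
$$D(x)=hZ\,E\Big[\frac1{g(x)+g(X^2)+\dots+g(X^h)}\Big]$$
with respect to $p$. This is a nonincreasing function of $g(x)$. Take a maximal coupling of $X^I$ and $Y\sim p$. When the two differ, we have $D(X^I)>1>D(Y)$, and hence $g(X^I)<g(Y)$. □

**Lemma 4 (depth).** *Let $b=E\psi(Y)$. If $V<\infty$, then $b\le B$.*

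*Proof.* We have $L(Y)=\min_kL_k$, where $L_k$ counts the times of part $k$ that are at most $1/g_k(Y_k)$. Given $Y$, the variable $L_k$ has law $\mathrm{Bin}(m,a_k)$, with
$$a_k=\int\min\Big(1,\frac{w_k(x)}{w_k(Y_k)}\Big)q_k(dx)=\int\frac{p_k(dx)}{\max(w_k(x),w_k(Y_k))}.\tag{5}$$
By Jensen's inequality, $1/a_k\le w_k(Y_k)+\rho_k\le w_k(Y_k)+V$. Call part $k$ *heavy* if $w_k(Y_k)>2V$, and *light* otherwise. We bound $\psi(Y)=\max_k(1+L_k)^{-1}$ by a sum over the heavy parts plus a maximum over the light parts.

*Heavy parts.* By Markov's inequality, all parts are light with probability at least $1/2$. The events "$k$ is the only heavy part" are disjoint, and the $Y_k$ are independent. Hence
$$V\ge\frac12\sum_kE\big[w_k(Y_k)\mathbf 1\{k\text{ heavy}\}\big].$$
For a heavy part, the binomial law gives
$$E\Big[\frac1{1+L_k}\,\Big|\,Y\Big]\le\frac1{(m+1)a_k}\le\frac{3w_k(Y_k)}{2(m+1)}.$$
The heavy parts therefore contribute at most $3V/(m+1)$ in expectation.

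*Light parts.* Here $a_k\ge1/(3V)$. Chernoff's inequality gives $P(L_k\le m/(6V)\mid Y)\le e^{-m/(24V)}$. Outside the union of these at most $d$ events, every light part satisfies $(1+L_k)^{-1}\le6V/(m+1)$. The light parts thus contribute at most $6V/(m+1)+de^{-m/(24V)}$. □

**Proof of Proposition 5.** By Lemma 3(i), the law of $\hat\pi$ under the density $\hat Z/Z$ is that of $\hat\pi_Y$. Lemma 1 then gives soundness, and Lemmas 1 and 4 give (2). Since Lemma 3(i) also covers the unselected sub-samples, this argument applies to the variant of Section 5.3.

Now use the coupling of Lemma 3(ii). Lemma 2 gives $|\hat\pi(f)-\hat\pi_Y(f)|\le\psi(Y)$. By Lemma 1, Minkowski's inequality and $\psi^2\le\psi$,
$$E\big(\hat\pi(f)-\pi(f)\big)^2\le\big(\sqrt b+\sqrt b\big)^2=4b.\tag{6}$$
Together with Lemma 4, this proves (1).

Finally, $W^r\le\psi(\xi^r)$ by Proposition 4(i). Hence
$$\sum_r(W^r)^2\le\hat\pi(\psi)\le\hat\pi_Y(\psi)+\psi(Y).$$
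By Lemma 1, the right-hand side has mean $2b$, which proves (3). □

**Proof of Proposition 6.** Let $\eta_s$ be the target after step $s$, and let $\hat\eta_s=\sum_a\omega_{s,a}\delta_{z_{s,a}}$ be its approximation before resampling. For a parent state $z$, let $\Gamma f(z)=Z(z)\pi_z(f)$. Here $Z(z)$ and $\pi_z$ refer to the model of step $s$ with parent $z$, and the parts not propagated keep their values. Bayes' formula gives $\eta_s(f)=\eta_{s-1}(\Gamma f)/\zeta$, where $\zeta=\eta_{s-1}(\Gamma1)>0$. Let $G$ be the product of the bounds on the likelihoods of this step. Both $\hat Z$ and $\Gamma f$ are at most $G$.

We prove by induction that $\sup_fE(\hat\eta_s(f)-\eta_s(f))^2$ and $E\sum_a\omega_{s,a}^2$ are both $O(1/N)$. This holds for $s=0$. At step $s$, set
$$H(f)=\frac1N\sum_an_a\hat Z_a\hat\pi_a(f),\qquad S=\frac1{N^2}\sum_an_a^2 .$$
Multinomial resampling gives $ES\le1/N+E\sum_a\omega_{s-1,a}^2=O(1/N)$.

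Given the resampled particles, the families are independent. By soundness, $H(f)$ then has mean $N^{-1}\sum_an_a\Gamma f(z_{s-1,a})$, and its variance is at most $G^2S$. This mean differs from $\hat\eta_{s-1}(\Gamma f)$ by at most $G^2/N$ in mean square. With the induction hypothesis, we obtain $E(H(f)-\zeta\eta_s(f))^2=O(1/N)$, uniformly in $f$.

Since $\hat\eta_s(f)=H(f)/H(1)$ lies in $[0,1]$,
$$\zeta\,|\hat\eta_s(f)-\eta_s(f)|\le|H(f)-\zeta\eta_s(f)|+|H(1)-\zeta|.$$
This gives the first claim. For the second, $\sum_a\omega_{s,a}^2\le4G^2S/\zeta^2$ on the event $H(1)\ge\zeta/2$. The complementary event has probability $O(1/N)$, and the sum is always at most one. □

The lower bounds use the following standard form of Le Cam's two-point method.

**Lemma 5.** *Suppose that the data have density $u_+$ or $u_-$, with affinity $\mathcal A=\int\sqrt{u_+u_-}$, and that the two values to be estimated differ by $2\Delta$. Then every estimator has mean squared error at least $\Delta^2\mathcal A^2$ in one of the two cases.*

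*Proof.* Minimizing pointwise over the estimate shows that the average of the two errors is at least $2\Delta^2\int u_+u_-/(u_++u_-)$. By the Cauchy–Schwarz inequality, this integral is at least $\mathcal A^2/2$. □

**Proof of Proposition 7.** (i) We have $m=\lfloor n/2\rfloor\ge72n_*$. By (1), the error is at most $\varepsilon^2/2+4e^{-3/\varepsilon^2}$. This is at most $\varepsilon^2$ for $\varepsilon\le1/4$.

(ii) We use parts with states $\{0,+1,-1\}$, with $q_k(0)=1-1/v$, $g_k(\pm1)=1$ and $g_k(0)=\gamma\in(0,1)$. Then $w_k\le v$. The number $\kappa=p_k(\{\pm1\})=1/(1+\gamma(v-1))$ tends to one as $\gamma\to0$. Let $\mathcal R$ be the worst-case mean squared error of a given estimator.

*First family.* Give the first part the proposals
$$q_1^\pm(+1)=\frac{1\pm\theta}{2v},\qquad q_1^\pm(-1)=\frac{1\mp\theta}{2v},\qquad\theta^2=\min\Big(1,\frac v{3n}\Big),$$
and keep the other proposals fixed. For $f=\mathbf 1\{x_1=1\}$, we have $\Delta=\kappa\theta/2$. The affinity for one sub-sample is $1-(1-\sqrt{1-\theta^2})/v\ge1-\theta^2/v$. Hence $\mathcal A\ge1-n\theta^2/v\ge2/3$. Lemma 5, with $\gamma\to0$, gives
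$$\mathcal R\ge\min\Big(\frac19,\frac v{27n}\Big).\tag{7}$$

*Second family.* Draw independent uniform signs $s_k$, and let $q_k(s_k)=1/v$. For $f=\mathbf 1\{\prod_kx_k=1\}$, we have $\pi(f)=\kappa^d\,\mathbf 1\{\prod_ks_k=1\}$. If all the sub-samples of some part are zero, then $\prod_ks_k$ is uniform given the data. The conditional variance of $\pi(f)$ is then $\kappa^{2d}/4$. Letting $\gamma\to0$ gives
$$\mathcal R\ge\frac14\Big(1-\big(1-(1-1/v)^n\big)^d\Big).\tag{8}$$
This bound is valid for every $v>1$. A similar missing-state argument is used in [9] for a single draw.

Now suppose that $\mathcal R\le\varepsilon^2\le1/16$. By (7), $v\varepsilon^{-2}\le27n$. Since $v\ge2$, we have $(1-1/v)^n\ge4^{-n/v}$. If $n\log4\le v\log d$, this is at least $1/d$, and (8) gives $\mathcal R\ge(1-1/e)/4>1/16$, a contradiction. Hence $v\log d<n\log4$. Adding the two bounds yields $n_*\le(27+\log4)n\le29n$. □

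**Proof of Proposition 8.** Put $\lambda=\log(M/(M-1))$.

(i) By (5), $a_k\ge1/M$. For every fixed integer $j\ge1$, we therefore have
$$b\le\frac1{j+1}+d\,P\big(\mathrm{Bin}(n-1,1/M)<j\big)\le\frac1{j+1}+C_{j,M}\,d\,n^je^{-\lambda n}.$$
Since $d\le e^{\lambda n/(1+\delta)}$ and $n\to\infty$, the last term tends to zero. As $j$ is arbitrary, $b\to0$ uniformly over the models. Inequality (6) gives the claim.

(ii) The models used for (8), with $v=M$, satisfy $w_k\le M$. Here $e^{-\lambda n}\ge d^{\delta-1}$, so (8) gives $\mathcal R\ge(1-e^{-d^\delta})/4$. The constant answer $1/2$ has error at most $1/4$. □

**Proof of Proposition 9.** We first isolate the states that account for $V$. Let
$$\tau=\inf\Big\{t\ge0:\sum_kp_k(w_k>t)\le1\Big\}.$$
Then $\sum_kp_k(w_k>\tau)\le1\le\sum_kp_k(w_k\ge\tau)$. As the $p_k$ are atomless, there are sets $S_k$ such that
$$\{w_k>\tau\}\subseteq S_k\subseteq\{w_k\ge\tau\},\qquad\sum_kp_k(S_k)=1.$$
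Integrating the inequality $\max_kw_k\le\tau+\sum_k(w_k-\tau)\mathbf 1_{S_k}$ against $\pi$ gives $V\le\sum_kp_k(w_k\mathbf 1_{S_k})$. By monotone convergence, we can choose $K<\infty$ so that the functions $u_k=\min(w_k,K)\mathbf 1_{S_k}$ satisfy
$$J:=\sum_kp_k(u_k)\ge0.9\,V.$$

Next we define the test function. By Lyapunov's convexity theorem, finitely many finite atomless measures can be halved simultaneously by one measurable set. Hence there is a function $s_k$, equal to $\pm1$ on $S_k$ and to $0$ elsewhere, such that
$$p_k(s_k)=p_k(s_ku_k)=q_k(s_ku_k)=0.$$
Set
$$f(x)=\frac12+\frac12\cdot\frac{\sum_ks_k(x_k)}{\max\big(1,\#\{k:x_k\in S_k\}\big)} .$$
This function takes values in $[0,1]$ and does not depend on $n$.

Let $\theta=(3nJ)^{-1/2}$, and take $n$ large enough that $\theta K<1$. The measures $q_k^\pm=(1\pm\theta s_ku_k)q_k$ are probabilities with $q_k^\pm(g_k)=Z_k$. They satisfy the stated density bound with $C=K/\sqrt{3J}$. Their posteriors $p_k^\pm=(1\pm\theta s_ku_k)p_k$ satisfy
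$$p_k^\pm(S_k)=p_k(S_k),\qquad p_k^\pm(s_k)=\pm\theta\,p_k(u_k).$$

Let $H_k=\#\{j\ne k:x_j\in S_j\}$. Its law is the same under $\pi$ and under $\pi^\pm=\bigotimes_kp_k^\pm$, and its mean is at most one. Jensen's inequality gives $\beta_k:=\pi(1/(1+H_k))\ge1/2$. Since $f=\frac12+\frac12\sum_ks_k/(1+H_k)$, independence yields
$$\pi^\pm(f)=\frac12\pm\frac\theta2\sum_k\beta_k\,p_k(u_k).$$
Therefore $\Delta\ge\theta J/4$.

Finally, $u_k\le w_k$, so the affinity for one sub-sample of part $k$ is
$$q_k\Big(\sqrt{1-\theta^2u_k^2}\Big)\ge1-\theta^2q_k(u_k^2)\ge1-\theta^2p_k(u_k).$$
Hence $\mathcal A\ge1-n\theta^2J=2/3$. Lemma 5 gives an error of at least
$$\frac{\theta^2J^2}{16}\cdot\frac49=\frac J{108n}\ge\frac V{120n}.\qquad\square$$
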